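# How Much Robustness Makes Muon Optimal? Transport Thresholds and Bures Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the isotropic curvature model with a random input radius, Muon's polar update is understood at two extremes. If input directions are averaged uniformly, an atomless radius rules out exact optimality for every nonflat gradient spectrum. If they are chosen in the worst case, the polar direction is always optimal. We characterize the models in between.

We first compute the Polar-Factor Admissibility Set for every closed convex family of directional laws. We then locate the Wasserstein radius at which the polar update becomes exactly optimal for all curvature profiles and radial laws. For every order $2\le p\le\infty$, this radius is the Bures distance from the normalized gradient spectrum to the flat spectrum, up to an error of order $\sqrt{\min\{p,\log(e\kappa)\}/n}$. Here $n$ is the input width and $\kappa$ is the ratio of the mean to the least singular value. The error is optimal in all three parameters. We also treat wide and rank-deficient gradients, identify an asymptotically optimal update below the threshold, and give the threshold for relative-entropy balls.

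## 1 Introduction

Muon updates a weight matrix along an approximate polar factor of its momentum-averaged gradient [7], and has been used to train large language models [9]. If $G=PS$ is the polar decomposition of the gradient, the idealized update keeps $P$ and discards $S$. This is steepest descent for the spectral norm [3]. Its one-step gain on quadratic models is analyzed in [12, 13].

Su [15] asked whether the update can be derived from curvature without prescribing a norm, and introduced the Isotropic Curvature Model. Xu [17] extended it to the Random-Radius Isotropic Curvature Model (RR-ICM),
$$
J_R(Q;G)=-\langle G,Q\rangle+\mathbb E\,H(R\,|QX|),\qquad X\sim\operatorname{Unif}(\mathbb S^{n-1}).
$$
Under growth and moment conditions, Xu's main theorem says that $cP$ is a minimizer exactly when $S\in b_cI_n+w_c\mathcal K_n$. Here $\mathcal K_n$ is a zonoid, and $w_c$ vanishes unless an atom of $R$ meets a kink of $H$.

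Zeng [18] then measured this zonoid. Write $D=S/\operatorname{tr}S$. For $R\equiv1$ and zero left slope at the kink, the least right slope that makes $cP$ optimal is of order
$$
\|G\|_*\,\frac{1+\|nD-I_n\|_F}{\sqrt{\det(nD)}}. \tag{1}
$$
For a fixed nonflat spectral distribution, this is exponential in $n$.

Xu also showed that the polar direction is always optimal if the uniform law is replaced by the worst law on the sphere. That adversary may put all inputs on a single line. Xu [17, Section 6] left open what happens for smaller families, in particular transport and divergence balls.

> **Question 1: The price of exact polar optimality.** What is the admissibility set for a general family of directional laws? How far from uniform must the family reach to make the polar update of a given gradient optimal?

For transport balls, we show that the required distance is essentially
$$
\beta(D)=\|D^{1/2}-n^{-1/2}I_n\|_F .
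$$
It depends only on the empirical distribution of the singular values, and no kink or atom is needed. For a large square Gaussian gradient, the threshold corresponds to turning each input by at most about $20.5^\circ$.

> **Question 2: Below the threshold.** Which update replaces the polar factor when the family is too small, and how much does the polar factor lose?

For bounded displacements of the inputs, the answer is an explicit increasing map of the singular values that interpolates between the gradient and its polar factor.

**Contributions.**

1. **Admissibility for every ambiguity set.** Theorem 1 contains both Xu's zonoid formula and Xu's minimax formula. It removes the growth and moment conditions from the former.
2. **A sharp transport threshold.** Theorem 2, our main result, locates the threshold for all spectra and all $p\in[2,\infty]$, with an error of optimal order. Corollary 1 gives the full conclusion of Xu's minimax theorem above this radius. Proposition 1 covers $p<2$.
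3. **Arbitrary shape and rank.** Theorem 3 removes the full-column-rank assumption for transport balls.
4. **Subcritical radii and entropy balls.** Theorem 4 answers Question 2 for $p=\infty$. Theorem 5 gives the relative-entropy threshold with its optimal logarithmic remainder.

**Earlier techniques.** The lower bound by $\beta(D)$ is Gelbrich's inequality [5]. In Euclidean space with $p=2$, a linear map attains it. This fact and the resolvent form of worst-case covariances are standard in Wasserstein robust optimization [8]. Our upper bound must keep the inputs on the sphere, match their second moment exactly, and, for $p=\infty$, control every displacement. Transport between laws on unit vectors with given second moments also appears in [2], where both laws are free.

Zeng [18] tests second moments against quadratic caps, using a resolvent and a fourth-moment estimate of the kind found in [6]. We use the same ingredients. Zeng bounds the measure of a cap, whereas we need the distance to it (Lemma 4).

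**Organization.** Section 2 defines the model. Section 3 characterizes admissibility and gives the transport threshold. Section 4 treats general gradients, subcritical radii and entropy balls. Section 5 contains the proofs, and Section 6 discusses their scope.

## 2 The RR-ICM under Directional Ambiguity

### 2.1 Why Moving Directions Is Cheaper than Reweighting Them

Suppose half the singular values of $G$ equal $9$ and half equal $1$. Polar optimality calls for a directional law with second moment $D$. Such a law places on average $9/10$ of the squared length in the first block of coordinates, while a uniform vector $X=(X',X'')$ places about half there.

A kink produces this law by reweighting $X$, so it must rely on very rare directions. By (1), its slope must be at least of order $(5/3)^{n/2}\|G\|_*$. We can instead move $X$ to
$$
Y=\Bigl(\sqrt{0.9}\,\frac{X'}{|X'|},\ \sqrt{0.1}\,\frac{X''}{|X''|}\Bigr).
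$$
Then $\mathbb EYY^\top=D$ exactly, and $\langle X,Y\rangle\to2/\sqrt5$ in probability. A typical input turns by about $26.6^\circ$.

This construction uses large eigenspaces. For distinct eigenvalues $d_i$ it becomes $Y_i=\sqrt{d_i}\operatorname{sign}X_i$, whose correlation with $X$ is asymptotically smaller than Gelbrich's bound by a factor $\sqrt{2/\pi}$. A general spectrum needs a different argument.

### 2.2 Formulation and Assumptions

Let $n\ge2$ and $\varepsilon=(n-1)^{-1/2}$. Let $\sigma$ be the uniform law on $\mathbb S^{n-1}$, let $X\sim\sigma$, and let $|\cdot|$ be the Euclidean norm. Write $\mathcal D_n$ for the positive semidefinite $n\times n$ matrices of trace one.

For a nonzero $G\in\mathbb R^{m\times n}$ with compact singular value decomposition $U\operatorname{diag}(s_i)V^\top$, where $s_i>0$, put
$$
P=UV^\top,\qquad S=(G^\top G)^{1/2},\qquad \alpha=\|G\|_*,\qquad D=S/\alpha\in\mathcal D_n .
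$$

**Standing assumptions.** The profile $H:[0,\infty)\to\mathbb R$ is convex and nondecreasing, normalized by $H(0)=0$. The radius $R$ is nonnegative, and $h(t)=\mathbb EH(Rt)$ is finite for all $t\ge0$.

An *ambiguity set* is a nonempty, convex, weakly closed set $\mathcal U$ of probability laws on $\mathbb S^{n-1}$. It defines
$$
\Phi_{\mathcal U}(Q)=\max_{\nu\in\mathcal U}\int h(|Qy|)\,d\nu(y),\qquad 
J_{\mathcal U}(Q)=-\langle G,Q\rangle+\Phi_{\mathcal U}(Q).
$$
The RR-ICM is the case $\mathcal U=\{\sigma\}$. Xu's Minimax RR-ICM takes all laws.

The transport ball $\mathcal T_{p,\rho}$ consists of the laws of unit vectors $Y$ that can be coupled with $X$ so that $\|X-Y\|_{L^p}\le\rho$. It is an ambiguity set, because these couplings form a weakly compact convex set. We write $J_{p,\rho}$ for its objective. The case $\rho=0$ is the RR-ICM. For $\rho\ge\sqrt2$ we obtain the minimax objective, since $X$ can be moved to the nearer of $\pm v$ for any unit vector $v$.

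## 3 Characterization of the Admissibility Set

### 3.1 From Saddle Points to Zonoids

Assume that $G$ has full column rank, and let $c>0$. Following [17], the Polar-Factor Admissibility Set is
$$
\mathcal A(J_{\mathcal U},cP)=\{S'\text{ symmetric}:PS'\in\partial\Phi_{\mathcal U}(cP)\}.
$$
Thus $cP$ minimizes $J_{\mathcal U}$ exactly when $S$ belongs to this set. With $H_\pm$ the one-sided derivatives, Xu's coefficients are
$$
b_c=\frac1n\mathbb E[RH_-(cR)],\qquad w_c=\sum_{r>0}\mathbb P(R=r)\,r\,\bigl(H_+(cr)-H_-(cr)\bigr),
$$
where the integrand is zero on $\{R=0\}$. For a law $\nu$, define
$$
M(\nu)=\int yy^\top d\nu,\qquad 
\mathcal K(\nu)=\Bigl\{\int a(y)\,yy^\top d\nu:\ 0\le a\le1\text{ measurable}\Bigr\}.
$$

**Theorem 1 (Admissibility under arbitrary ambiguity).** *For every ambiguity set,*
$$
\mathcal A(J_{\mathcal U},cP)=\bigcup_{\nu\in\mathcal U}\bigl(nb_c\,M(\nu)+w_c\,\mathcal K(\nu)\bigr).
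$$
*In particular, if $w_c=0$, as it is for every atomless radius, then*
$$
cP\in\arg\min J_{\mathcal U}\iff h'(c)=\alpha\ \text{ and }\ D\in M(\mathcal U). \tag{2}
$$

**Recovery of the two extremes.** For $\mathcal U=\{\sigma\}$, the formula reads $b_cI_n+w_c\mathcal K_n$ with $\mathcal K_n=\mathcal K(\sigma)$. This is [17, Theorem 1] under the standing assumptions alone. If $\mathcal U$ contains all laws, then $M(\mathcal U)=\mathcal D_n$. The formula then gives the positive semidefinite matrices with trace in $[nb_c,nb_c+w_c]=\partial h(c)$, which is Xu's trace slab.

### 3.2 The Transport Threshold

By (2), the critical radius for a transport ball is
$$
\rho_p(D)=\min\bigl\{\|X-Y\|_{L^p}:\ |Y|=1,\ \mathbb EYY^\top=D\bigr\}.
$$
The minimum is over couplings and is attained by weak compactness. Define
$$
\beta(D)^2=2-\frac{2\operatorname{tr}D^{1/2}}{\sqrt n},\qquad 
\kappa(D)=\frac1{n\lambda_{\min}(D)}\in[1,\infty],
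$$
$$
\delta_p(D)=\frac{16+2\sqrt{\min\{p,\log\kappa(D)\}}}{\sqrt{n-1}} .
$$
The quantity $\beta(D)$ is the Bures distance from $D$ to $I_n/n$.

**Theorem 2 (Sharp transport threshold).** *Let $n\ge2$ and $2\le p\le\infty$.*

*(a) For every $D\in\mathcal D_n$,*
$$
\beta(D)\le\rho_p(D)\le\beta(D)+\delta_p(D).
$$

*(b) There are universal constants $c_0,C_0>0$ such that, for every $2\le K<\infty$,*
$$
c_0\sqrt{\frac{\min\{p,\log K,n\}}n}\ \le\ \sup_{\kappa(D)\le K}\bigl(\rho_p(D)-\beta(D)\bigr)\ \le\ C_0\sqrt{\frac{\min\{p,\log K,n\}}n}.
$$

For fixed finite $p$ and an atomless radius, the admissibility set is therefore $h'(c)$ times a set lying between two Bures balls whose radii differ by $O(n^{-1/2})$. The next result allows atoms and kinks.

**Corollary 1 (Polar optimality for every radial law).** *Let $G$ have full column rank and let $2\le p\le\infty$.*

*(i) If $\rho>\beta(D)+\delta_p(D)$, then for every $H$ and $R$,*
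$$
\arg\min J_{p,\rho}=\bigl\{cP:\ c\in\arg\min_{t\ge0}\,[h(t)-\alpha t]\bigr\}.
$$

*(ii) If $cP$ minimizes $J_{p,\rho}$ for some $c>0$, and $\Lambda=1+w_c/\alpha$, then*
$$
\beta(D)\le\Lambda^{1/p}\rho+\sqrt{\frac{2\log\Lambda}n}.
$$

For $p=\infty$ and $\log\kappa=o(n)$, the threshold is thus $\beta(D)+o(1)$ whenever $\log\Lambda=o(n)$. The fixed sphere and a thin atomless shell, which behave differently in the RR-ICM, then have the same limiting threshold.

As an example, let $G$ be $n\times n$ with independent standard Gaussian entries. The quarter-circle law [10] gives, in probability,
$$
1-\frac{\beta(D)^2}2\to\frac{2^{3/2}\pi^{-1}B(3/4,3/2)}{\sqrt{8/(3\pi)}}\approx0.9367 .
$$
Also $\kappa=O(n)$ in probability [4]. Hence $\rho_p(D)$ tends to about $0.356$ for every $p\in[2,\infty]$. This is the chord of an angle of about $20.5^\circ$.

For $p<2$, it can be cheaper to move a few inputs a long way. Let $\beta_p(D)^p$ be the infimum of $\sum_j\lambda_j\beta(D_j)^p$ over finite convex decompositions $D=\sum_j\lambda_jD_j$ in $\mathcal D_n$.

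**Proposition 1 (Orders below two).** *For $1\le p<2$,*
$$
\beta_p(D)-\frac2n-\sqrt{\frac{2\log n}n}\le\rho_p(D)\le\beta_p(D)+12\varepsilon .
$$

For $D=(1-t)I_n/n+te_1e_1^\top$ we have $\beta_p(D)\le\sqrt2\,t^{1/p}$, while $\lim_n\beta(D)\ge\sqrt t$. Taking $t$ small shows that Theorem 2(a) fails for every $p<2$.

## 4 The Optimal Update on Both Sides of the Threshold

### 4.1 Wide and Rank-Deficient Gradients

For finite $p$, Theorem 2 also controls singular $D$. The threshold keeps its meaning in that case.

**Theorem 3 (Arbitrary shape and rank).** *Let $G\ne0$ have any shape and rank, and let $c>0$ and $2\le p<\infty$. If*
$$
\alpha\in\partial h(c)\qquad\text{and}\qquad\rho\ge\rho_p(D),
$$
*then $cP$ minimizes $J_{p,\rho}$. Both conditions are necessary if $R$ is atomless, $H$ is strictly increasing, and $G$ has two distinct positive singular values.*

### 4.2 Soft Orthogonalization below the Threshold

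Let $G$ have full column rank. The best gain on the polar ray is $h^*(\alpha)$, where $h^*(a)=\sup_{t\ge0}[at-h(t)]$. For $\gamma>0$, let $q_i\in(0,1)$ solve
$$
\frac{q_i}{(1-q_i^2)^2}=\gamma s_i ,
$$
and put
$$
Q_\gamma=U\operatorname{diag}(q_i)V^\top,\qquad W_\gamma=\frac{V\operatorname{diag}(s_i/q_i)V^\top}{\sum_is_i/q_i}.
$$
The direction of $Q_\gamma$ tends to that of $G$ as $\gamma\to0$, and to that of $P$ as $\gamma\to\infty$.

**Theorem 4 (The subcritical optimum).** *Suppose $21\varepsilon<\rho<\beta(D)$. There is $\gamma>0$ with $\beta(W_\gamma)=\rho$. For this $\gamma$, let*
$$
\alpha_\rho=\Bigl(\sum_is_iq_i\ \sum_i\frac{s_i}{q_i}\Bigr)^{1/2},\qquad \widehat Q=\frac{\alpha_\rho}{\sum_is_iq_i}\,Q_\gamma .
$$
*Then $\alpha<\alpha_\rho\le\sqrt2\,\alpha/\rho$, and for every $t\ge0$,*
$$
\alpha_\rho t-h(t)-\varepsilon\,h(3t/\rho)\ \le\ -J_{\infty,\rho}(t\widehat Q)\ \le\ -\inf_QJ_{\infty,\rho}(Q)\ \le\ h^*\Bigl(\frac{\alpha_\rho}{1-21\varepsilon/\rho}\Bigr).
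$$

Fix $\rho$, $\alpha$ and a superlinear $h$. Then $h^*$ is locally Lipschitz and the maximizers of $\alpha_\rho t-h(t)$ stay bounded. Hence a multiple of $Q_\gamma$ is optimal up to $O(n^{-1/2})$, and the best polar step loses
$$
h^*(\alpha_\rho)-h^*(\alpha)+O(n^{-1/2}),
$$
uniformly over the spectra covered by the theorem.

### 4.3 Two Ambiguity Geometries

For the balls $\{\nu:\mathrm{KL}(\nu\|\sigma)\le r\}$, the critical radius in (2) is
$$
r_{\mathrm{KL}}(D)=\min\{\mathrm{KL}(\nu\|\sigma):M(\nu)=D\}.
$$
Put $L(D)=-\frac12\log\det(nD)$. A single explicit law is nearly optimal for both transport and entropy.

**Theorem 5 (Transport and entropy).** *For every $D\in\mathcal D_n$, the map (10) below gives a unit vector $Y$ with $\mathbb EYY^\top=D$ and*
$$
\mathbb E|X-Y|^2\le\beta(D)^2+\frac{0.77}{\sqrt n}.
$$
*If $D\succ0$, its law $\nu$ satisfies*
$$
L(D)\le r_{\mathrm{KL}}(D)\le\mathrm{KL}(\nu\|\sigma)\le L(D)+\tfrac12\log n+3 .
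$$
*Moreover, $\sup_{D\succ0}\,[r_{\mathrm{KL}}(D)-L(D)]\ge\frac12\log n$.*

Zeng's density bound [18] already implies $r_{\mathrm{KL}}\le L+\log(500n)$. Theorem 5 determines the worst-case remainder up to an additive constant. Since $L\ge n\beta^2/2$ (Lemma 2), an entropy ball needs a radius of order at least $n$ when $\beta$ stays away from zero.

## 5 Proofs

### 5.1 Proofs for Section 3.1

Write $J_\nu$ for $J_{\{\nu\}}$. The function $h$ is convex and nondecreasing, hence Lipschitz on bounded subsets of $[0,\infty)$.

**Lemma 1 (Saddle points).** *For any linear term, $Q_0$ minimizes $J_{\mathcal U}$ if and only if some $\nu\in\mathcal U$ satisfies $J_\nu(Q_0)=J_{\mathcal U}(Q_0)$ and $Q_0\in\arg\min J_\nu$.*

*Proof.* Sufficiency follows from $J_{\mathcal U}\ge J_\nu$. For necessity, $J_\nu(Q)$ is convex and continuous in $Q$, and affine and continuous in $\nu$ on the compact convex set $\mathcal U$. Sion's theorem [14] gives $\inf_Q\max_\nu J_\nu(Q)=\max_\nu\inf_QJ_\nu(Q)$. For a maximizer $\nu$ on the right,
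$$
J_{\mathcal U}(Q_0)=\inf_QJ_\nu(Q)\le J_\nu(Q_0)\le J_{\mathcal U}(Q_0).\qquad\square
$$

*Proof of Theorem 1.* The difference quotients of $t\mapsto H(Rt)$ near $c$ lie between $0$ and the integrable variable $H(R(c+1))-H(Rc)$. Dominated convergence gives $h_\pm(c)=\mathbb E[RH_\pm(cR)]$. Since $H$ has countably many kinks, $\partial h(c)=[nb_c,nb_c+w_c]$.

Take the linear term $PS'$. All laws give the same value at $cP$, because $|cPy|=c$. By Lemma 1, $S'$ is admissible exactly when $cP$ minimizes $J_\nu$ for some $\nu\in\mathcal U$.

For $E\in\mathbb R^{m\times n}$, let $B$ be the symmetric part of $P^\top E$. Every symmetric $B$ arises this way. The directional derivative of $J_\nu$ at $cP$ along $E$ is
$$
-\operatorname{tr}(S'B)+\int\bigl[nb_c\,y^\top By+w_c\,(y^\top By)_+\bigr]d\nu .
$$
The integral is the support function at $B$ of $nb_cM(\nu)+w_c\mathcal K(\nu)$. This set is convex, and it is compact because the selectors $a$ form a weak-* compact subset of $L^\infty(\nu)$. All directional derivatives are therefore nonnegative exactly when $S'$ lies in it. This proves the formula, and (2) follows by taking traces. $\square$

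### 5.2 Proofs for Section 3.2

We use the logarithmic Sobolev inequality on the sphere together with Herbst's argument [1, Chapter 5]. They state that if $g$ is $1$-Lipschitz for the geodesic distance, then $\mathbb Ee^{t(g-\mathbb Eg)}\le e^{t^2\varepsilon^2/2}$ for all real $t$. Consequently, for $r\ge0$ and $p\ge1$,
$$
\mathbb P(g-\mathbb Eg\ge r\varepsilon)\le e^{-r^2/2},\qquad \operatorname{Var}g\le\varepsilon^2,\qquad \|(g-\mathbb Eg)_+\|_{L^p}\le\varepsilon\sqrt p. \tag{3}
$$
The last bound follows from $x_+^p\le(p/(et))^pe^{tx}$ with $t=\sqrt p/\varepsilon$.

The fourth moments of $X$ give, for symmetric $B$,
$$
\operatorname{Var}(X^\top BX)=\frac{2\bigl(\|B\|_F^2-(\operatorname{tr}B)^2/n\bigr)}{n(n+2)}\le\frac{2\|B\|_F^2}{n^2}. \tag{4}
$$
For $T\succ0$, Cauchy–Schwarz applied to $\langle T^{1/2},T^{-1/2}D^{1/2}\rangle$ gives
$$
(\operatorname{tr}D^{1/2})^2\le\operatorname{tr}T\cdot\operatorname{tr}(T^{-1}D). \tag{5}
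$$
Distances are Euclidean unless stated otherwise. Nearest points and maximizers over compact sets are always chosen measurably.

**Lemma 2 (Lower bounds).**

*(i) If $\mathbb EZZ^\top=I_n/n$ and $\mathbb EYY^\top=D$, then $\|Z-Y\|_{L^2}\ge\beta(D)$.*

*(ii) If $\mu\ll\sigma$ and $C=M(\mu)$, then $\mathrm{KL}(\mu\|\sigma)\ge L(C)$. Also $L(C)\ge n\beta(C)^2/2$ for every positive definite $C\in\mathcal D_n$.*

*(iii) If $X'$ has law $\mu\le\Lambda\sigma$ and $\mathbb EYY^\top=D$, then $\beta(D)\le\|X'-Y\|_{L^2}+\sqrt{2\log\Lambda/n}$.*

*Proof.* (i) In an eigenbasis of $D$, we have $\mathbb E(Z_i-Y_i)^2\ge(n^{-1/2}-\sqrt{d_i})^2$. Sum over $i$.

(ii) The first claim is the entropy form of the determinant bound in [18]. The direction of an $N(0,nC)$ vector has $\sigma$-density $g(y)=e^{L(C)}(y^\top(nC)^{-1}y)^{-n/2}$. Since $\int y^\top(nC)^{-1}y\,d\mu=1$, Jensen's inequality gives $\mathrm{KL}(\mu\|\sigma)\ge\int\log g\,d\mu\ge L(C)$. For the second claim, the arithmetic–geometric mean inequality gives
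$$
1-\tfrac12\beta(C)^2=\tfrac1n\operatorname{tr}(nC)^{1/2}\ge e^{-L(C)/n}\ge1-L(C)/n .
$$

(iii) Put $C=M(\mu)$ and $Z=(nC)^{-1/2}X'$. Then $\mathbb EZZ^\top=I_n/n$. By (ii), $\|Z-X'\|_{L^2}=\beta(C)\le\sqrt{2\log\Lambda/n}$. Apply (i) and the triangle inequality. $\square$

The upper bound has two geometric steps. We first move $X$ a short distance onto a quadric. On that quadric, a normalized linear map lands exactly on the boundary of a prescribed cap.

**Lemma 3 (Distance to a traceless quadric).** *If $B$ is symmetric with $\operatorname{tr}B=0$, and $\mathcal N_B=\{x\in\mathbb S^{n-1}:x^\top Bx=0\}$, then $\|\operatorname{dist}(X,\mathcal N_B)\|_{L^2}\le3.04\,\varepsilon$.*

*Proof.* Assume $B\ne0$, and let $\xi=Z^\top BZ$ with $Z$ standard Gaussian. Then $\mathbb E\xi=0$, $\mathbb E\xi^2=2\operatorname{tr}B^2$, and
$$
\mathbb E\xi^4=12(\operatorname{tr}B^2)^2+48\operatorname{tr}B^4\le15(\mathbb E\xi^2)^2 .
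$$
By the Hölder and Cauchy–Schwarz inequalities,
$$
\tfrac1{15}\mathbb E\xi^2\le(\mathbb E|\xi|)^2=4(\mathbb E\xi_+)^2\le4\,\mathbb E\xi^2\ \mathbb P(\xi>0).
$$
The same holds for $-\xi$. So $X^\top BX$ takes each sign with probability at least $1/60$.

Let $g(x)$ be the geodesic distance to $\mathcal N_B$, with the sign of $x^\top Bx$. It is $1$-Lipschitz, since an arc joining points of opposite signs meets $\mathcal N_B$. Applying (3) to $\pm g$ gives $|\mathbb Eg|\le\varepsilon\sqrt{2\log60}$. Hence $\mathbb Eg^2\le(1+2\log60)\varepsilon^2\le(3.04\,\varepsilon)^2$. $\square$

**Lemma 4 (Distance to a quadratic cap).** *For symmetric $A$ and $D\in\mathcal D_n$, let*
$$
\mathcal C(A,D)=\{y\in\mathbb S^{n-1}:y^\top Ay\ge\operatorname{tr}(AD)\}.
$$
*Then $\mathbb E\operatorname{dist}(X,\mathcal C(A,D))\le\beta(D)+10\varepsilon$.*

*Proof.* Write $a=\operatorname{tr}(AD)$ and $\mathcal C=\mathcal C(A,D)$. If $a\le\operatorname{tr}A/n$, then $\mathcal C$ contains the quadric of the traceless part of $A$, and Lemma 3 applies. Suppose next that $\operatorname{tr}A/n<a<\lambda_{\max}(A)$.

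*Step 1: choose a linear map.* For $\lambda>\lambda_{\max}(A)$, let $T=k(\lambda I-A)^{-1}$, with $k>0$ chosen so that $\operatorname{tr}T^2=n$. The quantity $\operatorname{tr}(AT^2)/n$ tends to $\operatorname{tr}A/n$ as $\lambda\to\infty$, and to $\lambda_{\max}(A)$ as $\lambda\downarrow\lambda_{\max}(A)$. Choose $\lambda$ so that it equals $a$, and put $f=\operatorname{tr}T/n$.

From $A=\lambda I-kT^{-1}$ we obtain $a=\lambda-kf$. Therefore
$$
\mathcal C=\{y\in\mathbb S^{n-1}:y^\top T^{-1}y\le f\},\qquad\operatorname{tr}(T^{-1}D)=f .
$$
By (5), $\operatorname{tr}D^{1/2}\le\sqrt n\,f$. Hence
$$
\beta_T^2:=\|I-T\|_F^2/n=2-2f\le\beta(D)^2 .
$$

*Step 2: map a quadric into the cap.* The matrix $B=T-fT^2$ is traceless. For $z\in\mathcal N_B$, put $\omega=z^\top Tz=f|Tz|^2$ and $y=Tz/|Tz|$. Then $y^\top T^{-1}y=f$, so $y\in\mathcal C$. Also $\langle z,y\rangle=\sqrt{f\omega}\ge\min\{f,\omega\}$. Thus
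$$
\operatorname{dist}(z,\mathcal C)^2\le\beta_T^2+2(f-\omega)_+ . \tag{6}
$$

*Step 3: average.* Let $z=X+u$ be a nearest point of $\mathcal N_B$. Lemma 3 gives $\|u\|_{L^2}\le\Delta:=3.04\,\varepsilon$. Expanding $1-\omega=z^\top(I-T)z$ and using $I-T\preceq I$, we find
$$
f-\omega\le(f-X^\top TX)+2|u|\,|(I-T)X|+|u|^2 .
$$
The first term is centered. By (4) applied to $I-T$, its variance is at most $2\beta_T^2\varepsilon^2$, so its positive part has mean at most $\beta_T\varepsilon/\sqrt2$. Also $\mathbb E|(I-T)X|^2=\beta_T^2$. Now (6) gives
$$
\mathbb E\operatorname{dist}(z,\mathcal C)^2\le\beta_T^2+\sqrt2\,\beta_T\varepsilon+4\beta_T\Delta+2\Delta^2\le\bigl(\beta_T+2\Delta+\varepsilon/\sqrt2\bigr)^2 .
$$
Hence $\mathbb E\operatorname{dist}(X,\mathcal C)\le\beta_T+3\Delta+\varepsilon/\sqrt2\le\beta(D)+10\varepsilon$.

Finally, if $a=\lambda_{\max}(A)>\operatorname{tr}A/n$, apply the result to $tD+(1-t)I/n$ and let $t\uparrow1$. The compact caps decrease to $\mathcal C$, so the distances increase to $\operatorname{dist}(X,\mathcal C)$. $\square$

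*Proof of Theorem 2(a).* The lower bound follows from Lemma 2(i), since $p\ge2$.

The set $M(\mathcal T_{p,\rho})$ is compact and convex. By separation, $\rho_p(D)\le\rho$ holds if for each symmetric $A$ there is a unit vector $Y$ with
$$
\|X-Y\|_{L^p}\le\rho,\qquad\mathbb E\,Y^\top AY\ge\operatorname{tr}(AD). \tag{7}
$$
Write $\beta=\beta(D)$ and $\kappa=\kappa(D)$.

*Step 1: finite $p$.* Let $Y$ be a nearest point of $\mathcal C(A,D)$ to $X$. Lemma 4 and (3) give
$$
\rho_p(D)\le\beta+(10+\sqrt p)\,\varepsilon . \tag{8}
$$
Since $\rho_p\le\rho_\infty$, it remains to prove $\rho_\infty(D)\le\beta+(16+2\sqrt{\log\kappa})\varepsilon$ for $\kappa<\infty$.

Some inputs now cannot reach the cap. We compensate by moving the others slightly beyond its boundary. We may assume $\operatorname{tr}A=0$ and $A\ne0$. Put $a=\operatorname{tr}(AD)$, and assume in Steps 2 and 3 that $a\ge\|A\|_F/(2n)$.

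*Step 2: extrapolate the target.* Let $\ell=1/\kappa$ and $D_t=tD+(1-t)I/n$. Its eigenvalues are $(1+tu_i)/n$ with $u_i\ge\ell-1$, so $D_t\in\mathcal D_n$ for $0\le t\le1+\ell$. For $t=1+\ell\in(1,2]$,
$$
|\sqrt{1+tu_i}-1|=\frac{t|u_i|}{1+\sqrt{1+tu_i}}\le\frac{4|u_i|}{1+\sqrt{1+u_i}}=4\,|\sqrt{1+u_i}-1| .
$$
Thus $\beta(D_{1+\ell})\le4\beta$. The function $t\mapsto\beta(D_t)^2$ is convex and vanishes at $0$. For $s,t\in[0,1]$ it follows that
$$
\beta(D_t)\le\sqrt t\,\beta\le\tfrac{1+t}2\beta,\qquad\beta(D_{1+s\ell})\le\sqrt{1+15s}\,\beta\le(1+8s)\beta .
$$
Put $k=1+\beta/\varepsilon$ and $\eta=\ell/(8k)$. The two bounds imply
$$
\beta(D_t)\le\beta+\varepsilon-\tfrac12(1-t)_+\,k\varepsilon,\qquad0\le t\le1+\eta. \tag{9}
$$

*Step 3: compare gain and loss.* Let $r=2\sqrt{\log(64\kappa)}$ and $\rho=\beta+(11+r)\varepsilon$. Define
$$
F=\max\{y^\top Ay:\ |y|=1,\ |y-X|\le\rho\}.
$$
If $F<ta$, then $\operatorname{dist}(X,\mathcal C(A,D_t))>\rho$. By Lemma 4, (3) and (9),
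$$
\mathbb P(F<ta)\le\exp\bigl(-r^2/2-(1-t)_+^2k^2/8\bigr),\qquad0\le t\le1+\eta .
$$
Integrating over $t$ and using $\eta\le1/(8k)$ gives
$$
\mathbb EF_+\ge a\Bigl[1+\eta-e^{-r^2/2}\Bigl(\eta+\frac{\sqrt{2\pi}}k\Bigr)\Bigr]\ge a\Bigl[1+\eta-\frac3ke^{-r^2/4}\Bigr].
$$
Since $F\ge X^\top AX$, the negative part satisfies $F_-\le|X^\top AX|\mathbf 1_{\{F<0\}}$. By Cauchy–Schwarz and (4),
$$
\mathbb EF_-\le\frac{\sqrt2\,\|A\|_F}n\,e^{-r^2/4-k^2/16}\le\frac{5a}k\,e^{-r^2/4}.
$$
Here we used $\|A\|_F/n\le2a$ and $ke^{-k^2/16}\le\sqrt{8/e}$. Therefore
$$
\mathbb EF-a\ge\frac ak\Bigl(\frac\ell8-8e^{-r^2/4}\Bigr)=0 .
$$
The maximizer defining $F$ satisfies (7), and $11+r\le16+2\sqrt{\log\kappa}$.

*Step 4: small $a$.* If $a<\|A\|_F/(2n)$, put $D'=\frac1n\bigl(I+A/(2\|A\|_F)\bigr)$. Then
$$
\operatorname{tr}(AD')=\frac{\|A\|_F}{2n}>a,\qquad\kappa(D')\le2,\qquad\beta(D')\le\frac\varepsilon2 ,
$$
where the last bound uses $|\sqrt{1+u}-1|\le|u|$. Steps 2 and 3 applied to $D'$ give (7) with radius $(11.5+2\sqrt{\log128})\varepsilon\le16\varepsilon$. $\square$

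*Proof of Theorem 2(b).* The upper bound follows from (a) and $\rho_p\le2$. For the lower bound, put $\lambda=\min\{p,\log K,n\}$, and let $\lambda_0$ be a sufficiently large universal constant.

*Case 1: $\lambda>\lambda_0$.* Take $D$ diagonal with $d_1=1/(nK)$ and all other entries equal. These entries are at least $1/n$, so $\kappa(D)=K$ and $\beta(D)\le\sqrt{2/n}$.

Let $s=\frac18\sqrt{\lambda/n}\le\frac18$. The density of $X_1$ is proportional to $(1-t^2)^{(n-3)/2}$. On $[0,3/8]$ it is at least $c_1\sqrt n\,e^{-nt^2}$, with $c_1>0$ universal. Integrating over $[2s,3s]$ gives
$$
\mathbb P(|X_1|\ge2s)\ge\tfrac{c_1}8\sqrt\lambda\,e^{-9\lambda/64}\ge2e^{-\lambda/4}.
$$
If $\mathbb EYY^\top=D$, Markov's inequality gives $\mathbb P(|Y_1|\ge s)\le64/(\lambda K)\le e^{-\lambda/4}$. So $|X-Y|\ge s$ with probability at least $e^{-\lambda/4}$. Since $\lambda\le p$, we obtain $\rho_p(D)\ge e^{-1/4}s\ge3s/4$. For $\lambda_0$ large, $\beta(D)\le s/4$, which proves this case.

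*Case 2: $\lambda\le\lambda_0$.* It suffices to obtain a gap of order $n^{-1/2}$ for $p=2$. Take $D=\frac12(I/n+e_1e_1^\top)$, so that $\kappa(D)=2$ and $d_1=(n+1)/(2n)$.

For any feasible $Y$, the variables $u=\sqrt nX_1$ and $v=Y_1/\sqrt{d_1}$ have second moment one, and $|v|\le d_1^{-1/2}$. Hence
$$
2-2\,\mathbb Euv=\mathbb E(u-v)^2\ge\mathbb E\bigl(|u|-d_1^{-1/2}\bigr)_+^2\ge c_2>0 .
$$
The constant $c_2$ is universal. Indeed, the last expectation is positive for each $n\ge2$, while $u$ tends in law to a standard Gaussian and $d_1^{-1/2}\le\sqrt2$.

Bounding the other coordinates as in Lemma 2(i) gives $\rho_2(D)^2\ge\beta(D)^2+c_2\sqrt{d_1/n}$. Since $\rho_2(D)+\beta(D)\le4$, the claim follows. $\square$

*Proof of Corollary 1.* (i) The function $\beta+\delta_p$ is continuous near $D\succ0$. By Theorem 2, $M(\mathcal T_{p,\rho})$ contains a neighborhood of $D$ among the symmetric matrices of trace one.

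Let $Q$ lie off the ray $\{tP:t\ge0\}$, and let $B$ be the symmetric part of $P^\top Q$. Then $|Qy|\ge y^\top By$ and $\langle G,Q\rangle=\alpha\operatorname{tr}(BD)$. We claim that some $\nu\in\mathcal T_{p,\rho}$ has
$$
s:=\int|Qy|\,d\nu>\operatorname{tr}(BD).
$$
If $B$ is nonscalar, choose $\nu$ with $\operatorname{tr}(BM(\nu))>\operatorname{tr}(BD)$. If $B=tI$, take $\nu=\sigma$. Equality would then force $t\ge0$ and $Qy=tPy$ for all $y$, which is excluded.

By Jensen's inequality, $J_{p,\rho}(Q)>h(s)-\alpha s=J_{p,\rho}(sP)$. The minimization therefore reduces to the polar ray.

(ii) Theorem 1 gives a coupling with $\|X-Y\|_{L^p}\le\rho$ and $S=\mathbb E[\eta(Y)YY^\top]$, where $nb_c\le\eta\le nb_c+w_c$. Taking traces gives $\mathbb E\eta=\alpha$, so $0\le\eta/\alpha\le\Lambda$.

Reweight the coupling by $\eta(Y)/\alpha$. Under the new law, $Y$ has second moment $D$, the law of $X$ is at most $\Lambda\sigma$, and $\|X-Y\|_{L^2}\le\Lambda^{1/p}\rho$. Apply Lemma 2(iii). $\square$

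*Proof of Proposition 1.* Mixing couplings shows that $\rho_p^p$ is convex. The upper bound follows from (8) for each $D_j$ and Minkowski's inequality.

For the lower bound, take an optimal coupling. Divide $[0,2]$ into $n$ intervals of equal length, with left endpoints $l_j$. Let $\lambda_j$ be the probability that $|X-Y|$ lies in the $j$th interval. When $\lambda_j>0$, let $D_j$ be the conditional second moment of $Y$, so that $D=\sum_j\lambda_jD_j$. The conditional law of $X$ is at most $\sigma/\lambda_j$. Lemma 2(iii) gives
$$
\beta(D_j)\le l_j+\frac2n+\sqrt{\frac{2\log(1/\lambda_j)}n}.
$$
Take $\ell^p$ norms with weights $\lambda_j$. The first term contributes at most $\rho_p(D)$. The last contributes at most $\sqrt{2\log n/n}$, since $p\le2$ and $\sum_j\lambda_j\log(1/\lambda_j)\le\log n$. $\square$

### 5.3 Proofs for Section 4.1

*Proof of Theorem 3.* Let $\Pi=P^\top P$ be the projection onto the row space of $G$.

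*Sufficiency.* Choose $\nu\in\mathcal T_{p,\rho}$ with $M(\nu)=D$. Then $\langle G,Q\rangle=\alpha\int\langle Py,Qy\rangle\,d\nu\le\alpha\int|Qy|\,d\nu$. Hence
$$
J_{p,\rho}(Q)\ge\int\bigl[h(|Qy|)-\alpha|Qy|\bigr]d\nu\ge h(c)-\alpha c\ge J_{p,\rho}(cP).
$$

*Necessity.* Here $h$ is strictly increasing and differentiable on $(0,\infty)$. Take $\nu$ from Lemma 1, and couple $Y\sim\nu$ with $X$ at cost at most $\rho$. Differentiating $J_\nu$ along $PB$, for symmetric $B=\Pi B\Pi$, gives the stationarity identity
$$
S=\mathbb E\Bigl[h'(c|\Pi Y|)\,\frac{\Pi YY^\top\Pi}{|\Pi Y|}\Bigr],
$$
with integrand zero when $\Pi Y=0$. If $|\Pi Y|=1$ almost surely, then $S=h'(c)M(\nu)$, and both conditions follow.

Suppose otherwise. Then $\Pi\ne I$, and $\Phi_{\mathcal T_{p,\rho}}(cP)=\mathbb Eh(c|\Pi Y|)<h(c)$. Every feasible coupling attaining this value has cost exactly $\rho$. If its cost were smaller, we could increase the value by mixing in a small amount of a coupling whose target lies in the row space.

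Write $X=u\cos\varphi+v\sin\varphi$, with unit vectors $u$ in the row space and $v$ in the kernel. The angle $\varphi\in(0,\pi/2)$ is atomless, and $u$ is uniform and independent of $\varphi$. Put $\psi=\arccos|\Pi Y|$. Cauchy–Schwarz in each subspace gives
$$
|X-Y|^p\ge\bigl|2\sin\tfrac{\varphi-\psi}2\bigr|^p ,
$$
with equality only if $\Pi Y=u\cos\psi$.

For $p\ge2$, the right side is a strictly convex function of $\varphi-\psi\in[-\pi/2,\pi/2]$. For such a cost, the monotone coupling is the unique optimal coupling of two laws on an interval [11, Theorem 2.9]. Let $\psi'$ be the nondecreasing function of $\varphi$ that has the law of $\psi$. The vector $u\cos\psi'+v\sin\psi'$ attains the same value as $Y$ at no greater cost. The two costs must therefore be equal, which forces $\psi=\psi'$ and $\Pi Y=u\cos\psi'$ almost surely.

Since $u$ is independent of $\psi'$, the stationarity identity makes $S$ a multiple of $\Pi$. This contradicts the existence of two distinct positive singular values. $\square$

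### 5.4 Proofs for Section 4.2

*Proof of Theorem 4.* We have $s_i/q_i=\gamma^{-1}(1-q_i^2)^{-2}$. Thus $W_\gamma\to I/n$ as $\gamma\to0$, and $W_\gamma\to D$ as $\gamma\to\infty$. Continuity gives a $\gamma$ with $\beta(W_\gamma)=\rho$. Define
$$
N(Q)^2=\max\{\operatorname{tr}(Q^\top QW):W\in\mathcal D_n,\ \beta(W)\le\rho\}.
$$

*Step 1: maximize the linear term.* The matrix $T=(nW_\gamma)^{1/2}$ is a positive multiple of $(I-Q_\gamma^\top Q_\gamma)^{-1}$, and $f:=\operatorname{tr}T/n=1-\rho^2/2$. If $\beta(W)\le\rho$, then $\operatorname{tr}W^{1/2}\ge\sqrt nf$. By (5),
$$
\operatorname{tr}(T^{-1}W)\ge f=\operatorname{tr}(T^{-1}W_\gamma).
$$
Hence $W_\gamma$ attains the maximum defining $N(Q_\gamma)$. With $k=\sum_is_i/q_i$, this gives $N(Q_\gamma)^2=k^{-1}\sum_is_iq_i$. So $N(\widehat Q)=1$ and $\langle G,\widehat Q\rangle=\alpha_\rho$.

Since $G=kQ_\gamma W_\gamma$, every $Q$ satisfies
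$$
\langle G,Q\rangle=k\langle Q_\gamma W_\gamma^{1/2},QW_\gamma^{1/2}\rangle\le kN(Q_\gamma)N(Q)=\alpha_\rho N(Q).
$$
The $q_i$ are not all equal, so Cauchy–Schwarz gives $\alpha_\rho>\alpha$.

*Step 2: compare the curvature term with $N$.* Let $g(x)=\max\{|Qy|:|y|=1,\ |y-x|\le\rho\}$. The curvature term of $J_{\infty,\rho}$ is $\mathbb Eh(g(X))$. A planar rotation taking $x$ to $x'$ moves each unit vector by at most $|x-x'|$, so $g$ is $\|Q\|_{\mathrm{op}}$-Lipschitz. Lemma 2(i) gives $\mathbb Eg^2\le N(Q)^2$.

Let $\theta=2\arcsin(\rho/2)\le\pi/2$. Turning $x$ by at most $\theta$ toward a top right singular line of $Q$ shows that $g(x)\ge\|Q\|_{\mathrm{op}}\sin\theta\ge\rho\|Q\|_{\mathrm{op}}/\sqrt2$. Therefore
$$
\|Q\|_{\mathrm{op}}\le\sqrt2\,N(Q)/\rho .
$$
In particular, $\alpha_\rho\le\alpha\|\widehat Q\|_{\mathrm{op}}\le\sqrt2\,\alpha/\rho$.

Let $d(x)$ be the distance to $\{y\in\mathbb S^{n-1}:|Qy|\ge N(Q)\}$. This set is a cap $\mathcal C(Q^\top Q,W)$ with $\beta(W)\le\rho$. Lemma 4 and (3) give
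$$
\mathbb E(d-\rho)_+\le10\varepsilon+\mathbb E(d-\mathbb Ed)_+\le10.5\,\varepsilon .
$$
The cap is symmetric, so $d\le\sqrt2$. If $d>\rho$, follow the arc from $x$ to a nearest point of the cap until the chord has length $\rho$. The remaining arc has length $2\arcsin(d/2)-\theta\le\sqrt2\,(d-\rho)$. Hence $g\ge N(Q)-\sqrt2\,\|Q\|_{\mathrm{op}}(d-\rho)_+$, and
$$
\mathbb Eg\ge(1-21\varepsilon/\rho)\,N(Q).
$$

*Step 3: bound the gain.* By Jensen's inequality,
$$
-J_{\infty,\rho}(Q)\le\alpha_\rho N(Q)-h\bigl((1-21\varepsilon/\rho)N(Q)\bigr)\le h^*\Bigl(\frac{\alpha_\rho}{1-21\varepsilon/\rho}\Bigr).
$$
For the lower bound, take $Q=t\widehat Q$ and $l=\sqrt2\,t/\rho$. Then $g\le l$ and $\mathbb Eg\le t$, so (3) gives $\mathbb E(g-t)_+\le l\varepsilon/2$. Convexity yields
$$
\mathbb Eh(g)\le h(t)+\tfrac12\varepsilon\,l\,h_+(l)\le h(t)+\tfrac12\varepsilon\,h(2l)\le h(t)+\varepsilon\,h(3t/\rho).\qquad\square
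$$

### 5.5 Proofs for Section 4.3

*Proof of Theorem 5.* We use a triangular map of Knothe–Rosenblatt type [11, Section 2.3] in spherical coordinates.

*Step 1: construct the law.* Assume $D=\operatorname{diag}(d_1,\dots,d_n)$ with $d_1\ge\dots\ge d_n$. Put $\Sigma_k=d_1+\dots+d_k$ and $\tau_k=kd_k/\Sigma_k\in[0,1]$, so that $\tau_1=1$.

Let $X_{\le k}=(X_1,\dots,X_k)$ and $\xi_k=X_k/|X_{\le k}|$. These variables are independent and symmetric, and $\xi_1=\pm1$. For $k\ge2$, the density of $\xi_k$ is proportional to $(1-v^2)^{(k-3)/2}$. Also $\mathbb E\xi_k^2=1/k$ and $\mathbb E\xi_k^4=3/(k(k+2))$. We have $X_i=\xi_i\prod_{k>i}(1-\xi_k^2)^{1/2}$, and we define
$$
Y_i=\sqrt{\tau_i}\,\xi_i\prod_{k>i}(1-\tau_k\xi_k^2)^{1/2}. \tag{10}
$$
The squares telescope to $|Y|^2=1$. Since $1-\tau_k/k=\Sigma_{k-1}/\Sigma_k$, independence gives $\mathbb EY_i^2=d_i$. The mixed moments vanish by symmetry.

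*Step 2: bound the transport cost.* Put $w=1-\xi_k^2$ and $\tau=\tau_k$. Jensen's inequality for the Euclidean norm in the plane gives
$$
\mathbb E\sqrt{w(1-\tau+\tau w)}\ge\sqrt{(1-\tau)(\mathbb E\sqrt w)^2+\tau(\mathbb Ew)^2}\ge\sqrt{1-\tau/k}\ \mathbb E\sqrt w ,
$$
where the last step uses $(\mathbb E\sqrt w)^2\le\mathbb Ew=1-1/k$. Multiplying over $k>i$, we obtain $\mathbb EX_iY_i\ge\sqrt{d_i/i}\ \mathbb E|X_{\le i}|$.

Let $\chi_i$ be the length of a standard Gaussian vector in $\mathbb R^i$. Then $\mathbb E|X_{\le i}|=\mathbb E\chi_i/\mathbb E\chi_n$ and $\mathbb E\chi_n\le\sqrt n$. Watson's inequality [16] states that $\Gamma(x+1)/\Gamma(x+\frac12)\ge\sqrt{x+1/4}$ for $x\ge0$. It gives $\mathbb E\chi_i\ge\sqrt{i-1/2}\ge\sqrt i\,(1-0.3/i)$. By Cauchy–Schwarz,
$$
\mathbb E|X-Y|^2\le\beta(D)^2+\frac{0.6}{\sqrt n}\sum_i\frac{\sqrt{d_i}}i\le\beta(D)^2+\frac{0.6\,\pi}{\sqrt{6n}}\le\beta(D)^2+\frac{0.77}{\sqrt n}.
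$$

*Step 3: bound the entropy.* The lower bound is Lemma 2(ii). For $D\succ0$, the spherical coordinates of $Y$ are the independent variables $\sqrt{\tau_k}\,\xi_k$. Thus
$$
\mathrm{KL}(\nu\|\sigma)=\sum_{k=2}^n\Bigl[-\frac12\log\tau_k+\frac{k-3}2\,\mathbb E\log\frac{1-\xi_k^2}{1-\tau_k\xi_k^2}\Bigr].
$$
Telescoping $-\frac12\sum_{i\le k}\log(kd_i/\Sigma_k)$ in $k$ gives
$$
L(D)=\sum_{k=2}^n\Bigl[-\frac12\log\tau_k+\frac{k-1}2\log\frac{k-1}{k-\tau_k}\Bigr].
$$
Let $e_k(\tau_k)$ be the $k$th summand of the first sum minus that of the second. Then $e_k(1)=0$. By Cauchy–Schwarz,
$$
\mathbb E\frac{\xi_k^2}{1-\tau\xi_k^2}\ge\frac{(\mathbb E\xi_k^2)^2}{\mathbb E[\xi_k^2(1-\tau\xi_k^2)]}=\frac{k+2}{k(k+2-3\tau)} .
$$
For $k\ge3$ and $0<\tau<1$, it follows that
$$
-e_k'(\tau)\le\frac{k(k-1)(1-\tau)+3(k-\tau)}{k(k-\tau)(k+2-3\tau)}\le\frac{1-\tau}{k-1}+\frac3{k(k-1)} .
$$
Hence $e_k\le\frac1{2(k-1)}+\frac3{k(k-1)}$. For $k=2$, the identity $\mathbb E\log(1-\xi_2^2)=-2\log2$ gives $e_2\le\frac32\log2$. Summing, we find $\mathrm{KL}(\nu\|\sigma)-L(D)\le\frac12\log n+3$.

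*Step 4: show that the logarithm is needed.* Take $D_s=\operatorname{diag}(1-(n-1)s,s,\dots,s)$. The inequality $\mathrm{KL}(\mu\|\sigma)\ge\int\phi\,d\mu-\log\int e^\phi d\sigma$, with $\phi(y)=-(1-y_1^2)/(2s)$, gives
$$
r_{\mathrm{KL}}(D_s)\ge-\frac{n-1}2-\log\mathbb Ee^{-(1-X_1^2)/(2s)} .
$$
As $s\to0$, Laplace's method at the two poles shows that the expectation is asymptotic to $\pi^{-1/2}\Gamma(n/2)(2s)^{(n-1)/2}$. Also $L(D_s)=-\frac n2\log n-\frac{n-1}2\log s+o(1)$. Stirling's bound
$$
\log\Gamma(n/2)\le\frac{n-1}2\log\frac n2-\frac n2+\frac12\log(2\pi)+\frac1{6n}
$$
now yields
$$
\liminf_{s\to0}\,[r_{\mathrm{KL}}(D_s)-L(D_s)]\ge\frac12\log n+\frac{1-\log2}2-\frac1{6n}>\frac12\log n.\qquad\square
$$

## 6 Discussion and Conclusion

Xu's spherical zonoid and trace slab are two cases of one formula. When the radius is atomless, that formula reduces polar optimality to a choice of scale and one condition: the ambiguity set must contain a law with second moment $S/\operatorname{tr}S$.

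Kinks and entropy balls produce such a law by reweighting inputs, at a cost governed by the geometric mean of the singular values. Transport produces it by moving inputs, at a cost governed by the mean of their square roots. This second cost stays bounded as the width grows, and it tolerates zero singular values when $p$ is finite. Once the ball exceeds the threshold, the polar update is exactly optimal for every convex profile and radial law that admit an optimal step length.

**Scope and future directions.** These results concern a one-step surrogate. They do not show that layer inputs in training are perturbed by any particular amount. The constants in Theorem 2 are not optimized, and for $p=2$ Theorem 5 is often more informative at practical widths.

Three questions remain open. We do not know whether the logarithm in Proposition 1 is needed. For finite $p$ and a kink of fixed size, Theorem 1 is exact, but the explicit bounds in Corollary 1 differ by the factor $\Lambda^{1/p}$. Finally, Theorem 4 covers only $p=\infty$, and for finite $p$ the best subcritical direction may depend on the profile.
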